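# A SHORT PROOF OF THE OPTIMUM EXTRAPOLATION THEOREM FOR SINGULAR LINEAR SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the eigenvalues of an iteration matrix, other than 1, lie in a rectangle $[x_m,x_M]\times[-y_M,y_M]$ with $x_M<1$. A theorem of Wang and Song bounds the best convergence factor of the extrapolated iteration with a real parameter, and gives the exact optimum when the two upper vertices are eigenvalues. We give a short, self-contained proof of this theorem, including its equality cases. The problem reduces to finding the point of one line segment nearest to the origin.

*Mathematics subject classification:* 65F10.

*Key words:* Singular systems, Extrapolation, Semiconvergence, Optimum parameter.

## 1. Introduction

Let

$$Ax=b \tag{1.1}$$

be a consistent linear system with a singular matrix $A\in\mathbb C^{n\times n}$. A splitting $A=M-N$ with $M$ invertible gives the iteration matrix $T=M^{-1}N$. Extrapolation with a parameter $\omega\ne0$ produces the method

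$$x^{k+1}=T_\omega x^k+\omega M^{-1}b,\qquad T_\omega=(1-\omega)I+\omega T, \tag{1.2}$$

whose convergence factor is

$$\vartheta(T_\omega)=\max\{|\lambda| : \lambda\in\sigma(T_\omega)\setminus\{1\}\}.$$

Here $\sigma$ denotes the spectrum. The method is semiconvergent, meaning that it converges to a solution of (1.1) from every starting vector, exactly when $\vartheta(T_\omega)<1$ and $\operatorname{index}(I-T_\omega)=1$ (cf. [1]). Since

$$I-T_\omega=\omega(I-T), \tag{1.3}$$

the index does not depend on $\omega$. Choosing the parameter therefore amounts to minimizing $\vartheta(T_\omega)$.

For nonsingular systems this problem was studied by Hadjidimos [2], Opfer and Schober [4] and Yeyios [6], among others. Hadjidimos [3] treated singular systems geometrically. Wang and Song [5, Theorem 2.2] extended the explicit results of [6] to singular systems, and theirs is the theorem proved here.

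The proof in [5] obtains the sign of $\omega$ from an earlier semiconvergence theorem. It then majorizes $\vartheta^2(T_\omega)$ by two quadratics on adjacent intervals, differentiates both, locates both critical points and compares the constrained minima. A further estimate shows that the result is less than 1.

We use the same majorant, but write it in terms of the centre and half-width of the rectangle, by means of the familiar identity $\max|p\pm q|=|p|+|q|$ for real $p,q$. It then becomes a monotone function of the distances from $\omega$ to two fixed points, so its minimum lies between those points. This observation removes both the semiconvergence theorem and the second quadratic. Completing one square gives a unique minimizer. Comparing that minimizer with $\omega=0$ gives the strict bound by 1, and comparing it with $\omega=1$ gives the equality cases. The comparison of proofs made here is with [5]; the papers [2, 3, 4, 6] are cited for priority, and their texts were not consulted.

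Section 2 contains the proof, which uses no result from these papers. Section 3 applies it to the extrapolated Jacobi method.

## 2. Upper Bounds and Optimum Values

The parameter $\omega$ is real and nonzero, as in the proof in [5]. Complex parameters are discussed in Remark 2.2. Let $S=\sigma(T)\setminus\{1\}$ be nonempty, which for $\operatorname{index}(I-T)=1$ excludes only $A=0$. Suppose that

$$x_m\le \operatorname{Re}\mu\le x_M<1,\qquad |\operatorname{Im}\mu|\le y_M\qquad(\mu\in S). \tag{2.1}$$

Following [5], put

$$\phi=(x_M-x_m)(1-x_M),\qquad \psi=2y_M^2,$$

$$\omega_0=\frac{2}{2-x_m-x_M},\qquad \omega_1=\frac{1-x_M}{(1-x_M)^2+y_M^2}.$$

Both $\omega_0$ and $\omega_1$ are positive. We also write

$$\mu_m=x_m+iy_M,\qquad \mu_M=x_M+iy_M,\qquad d=\frac{x_M-x_m}{2},\qquad r=|1-\mu_M|,$$

so that

$$\frac1{\omega_0}=1-x_M+d,\qquad \frac1{\omega_1}=1-x_M+\frac{y_M^2}{1-x_M}. \tag{2.2}$$

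**Lemma 2.1.** *Assume* (2.1), *and define on the whole real line*

$$F(\omega)=\Big[\big(|1-\omega/\omega_0|+|\omega|d\big)^2+|\omega|^2y_M^2\Big]^{1/2}.$$

*Then $\vartheta(T_\omega)\le F(\omega)$ for every real $\omega\neq0$, with equality if $\mu_m,\mu_M\in S$.*

*Proof.* Write $\mu\in S$ as $\frac12(x_m+x_M)+s+iy$, with $|s|\le d$ and $|y|\le y_M$. By (1.3), the eigenvalues of $T_\omega$ other than 1 are the numbers

$$1-\omega+\omega\mu=(1-\omega/\omega_0)+\omega s+i\omega y.$$

The modulus of this expression is at most $F(\omega)$. It equals $F(\omega)$ for $y=y_M$ and one of the choices $s=\pm d$. $\square$

**Theorem 2.1.** ([5, Theorem 2.2]) *Let $\operatorname{index}(I-T)=1$ and assume* (2.1). *Then, over real $\omega\ne0$,*

$$\min_\omega\vartheta(T_\omega)\le
\left\{\begin{array}{ll}
\dfrac{y_M}{[(1-x_M)^2+y_M^2]^{1/2}}, & \text{if }\ \phi\le\psi\\[3mm]
\dfrac{[(x_M-x_m)^2+4y_M^2]^{1/2}}{2-x_m-x_M}, & \text{if }\ \phi\ge\psi
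\end{array}\right\}<1. \tag{2.3}$$

*Suppose in addition that $\mu_m,\mu_M\in S$. Then the first inequality in* (2.3) *is an equality, and the minimum is attained only at*

$$\omega_{opt}=\begin{cases}\omega_1,&\text{if }\ \phi\le\psi,\\ \omega_0,&\text{if }\ \phi\ge\psi.\end{cases}$$

*In this case*

$$\vartheta(T_{\omega_{opt}})\le\vartheta(T)=\max\{(x_m^2+y_M^2)^{1/2},\,(x_M^2+y_M^2)^{1/2}\}, \tag{2.4}$$

*and $\vartheta(T_{\omega_{opt}})=\vartheta(T)$ precisely in the following cases:*

(i) *$\omega_{opt}=\omega_0$, $\ x_m+x_M=0$ and $x_m^2+y_M^2-x_M\le0$;*

(ii) *$\omega_{opt}=\omega_1$, $\ x_m+x_M\ge0$ and $x_M^2+y_M^2-x_M=0$.*

*Proof.* If $\omega\notin[0,\omega_0]$, moving $\omega$ to the nearer endpoint strictly decreases both $|\omega|$ and $|1-\omega/\omega_0|$, and hence $F$. On $[0,\omega_0]$ the absolute value signs in $F$ can be dropped, and (2.2) gives $F(\omega)=|1-\omega+\omega\mu_M|$. For all real $\omega$,

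$$|1-\omega+\omega\mu_M|^2=r^2(\omega-\omega_1)^2+y_M^2/r^2. \tag{2.5}$$

Thus $F$ has exactly one minimizer on $\mathbb R$, namely

$$\omega_*=\min\{\omega_0,\omega_1\}>0.$$

In particular, $F(\omega_*)<F(0)=1$.

It remains to read off the assertions. By (2.2), $1/\omega_0-1/\omega_1$ has the sign of $\phi-\psi$. So for $\phi\le\psi$ we have $\omega_*=\omega_1$ and $F(\omega_*)=y_M/r$, while for $\phi\ge\psi$ we have $\omega_*=\omega_0$ and $F(\omega_*)=\omega_0(d^2+y_M^2)^{1/2}$. With Lemma 2.1, this proves (2.3). (The minimum in (2.3) exists because $\max_{\mu\in S}|1-\omega+\omega\mu|$ is continuous, tends to infinity with $|\omega|$, and is smaller at $\omega_*$ than at 0.)

Now let $\mu_m,\mu_M\in S$. Then $\vartheta(T_\omega)=F(\omega)$, so $\omega_{opt}=\omega_*$, and (2.4) is the inequality $F(\omega_*)\le F(1)$. By uniqueness, equality holds exactly when $\omega_*=1$. This means that the two numbers

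$$\frac1{\omega_0}-1=-\frac{x_m+x_M}{2},\qquad \frac1{\omega_1}-1=\frac{x_M^2+y_M^2-x_M}{1-x_M}$$

are nonpositive and at least one vanishes. The case in which the first vanishes is (i), since then $x_m^2=x_M^2$. The case in which the second vanishes is (ii). $\square$

**Remark 2.1.** As $\omega$ runs over $[0,\omega_0]$, the point $1-\omega+\omega\mu_M$ traces the segment from $1$ to $\omega_0(d+iy_M)$. The bound in (2.3) is the distance from the origin to this segment. Its two forms correspond to the nearest point being the foot of the perpendicular or the second endpoint. The index hypothesis serves only to conclude, through (1.3), that the method with parameter $\omega_*$ is semiconvergent.

**Remark 2.2.** The method is defined in [5] for complex $\omega$, although it is optimized over real $\omega$. The bound (2.3) remains true when complex parameters are admitted, but its exactness can fail. For $T=\operatorname{diag}(1,i)$, with $x_m=x_M=0$ and $y_M=1$, the real optimum is $1/\sqrt2$, whereas $\omega=(1+i)/2$ gives $\vartheta(T_\omega)=0$.

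Exactness does hold over complex parameters if all four vertices of the rectangle belong to $S$, for instance if $T$ is real and $\mu_m,\mu_M\in S$. To see this, let $\omega=\alpha+i\beta$ with $\beta\ne0$, and choose a vertex $\mu$ with $|1-\alpha+\alpha\mu|=F(\alpha)$. The parallelogram law gives

$$\vartheta^2(T_\omega)\ge\tfrac12\big(|1-\omega+\omega\mu|^2+|1-\omega+\omega\bar\mu|^2\big)=F(\alpha)^2+\beta^2|1-\mu|^2>F(\omega_*)^2.$$

## 3. An Application

When $\phi\le\psi$, the single eigenvalue $\mu_M$ already makes the bound exact, because (2.5) holds for every real $\omega$. This is useful for the extrapolated Jacobi method of [5, Theorem 3.1], where the other upper vertex need not be an eigenvalue.

Suppose that the diagonal part $D$ of $A$ is invertible. Put $J=I-D^{-1}A$ and $J_\omega=(1-\omega)I+\omega J$.

**Theorem 3.1.** (cf. [5, Theorem 3.1]) *Let $\operatorname{index}(I-J)=1$, and let $\gamma+i\delta\in\sigma(J)$, where $0\le\gamma<1$, $\delta\ge0$ and $\gamma^2+2\delta^2\ge1$. Suppose that every $\mu\in\sigma(J)\setminus\{1\}$ satisfies $-1\le\operatorname{Re}\mu\le\gamma$ and $|\operatorname{Im}\mu|\le\delta$. Then the unique optimum real parameter is*

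$$\omega_{opt}=\frac{1-\gamma}{(1-\gamma)^2+\delta^2}<1,$$

*and*

$$\vartheta(J_{\omega_{opt}})=\frac{\delta}{[(1-\gamma)^2+\delta^2]^{1/2}}<\min\{\vartheta(J),1\}.$$

*Proof.* Take $T=J$, $x_m=-1$, $x_M=\gamma$ and $y_M=\delta$. Then $\phi=1-\gamma^2\le2\delta^2=\psi$, so $\omega_1\le\omega_0=2/(3-\gamma)<1$. Lemma 2.1 gives $\vartheta(J_{\omega_1})\le F(\omega_1)=\delta/r<1$. Since $\mu_M\in S$, identity (2.5) gives $\vartheta(J_\omega)\ge\delta/r$ for every real $\omega\ne0$, with strict inequality for $\omega\neq\omega_1$. In particular, the inequality is strict for $\omega=1$. $\square$
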